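# Systematic Noise Separates Sex from All Unbiased Mutation-Only Search on OneMax

Claude

*Autonomous unpublished manuscript*

**Abstract.** Friedrich, Kötzing, Krejca and Sutton showed that the compact genetic algorithm (cGA) optimizes OneMax under Gaussian noise that defeats the $(\mu+1)$ EA. This does not separate sexual from asexual search in general, since mutation with resampling also runs in polynomial time. We prove such a separation for noise with a systematic part. Besides Gaussian noise of variance $\sigma^2$, each evaluation carries an offset of size at most $\Delta$, which may depend on the history of the run, including the parent and the number of flipped bits.

For worst-case offsets, every unary unbiased algorithm stays at fitness $n/2+o(n)$ for superpolynomially many evaluations once $\Delta=\omega(\log^5 n)$, and needs $e^{\Omega(n)}$ evaluations to find the optimum once $\Delta\ge n^2$. Both bounds hold even if offsets are fixed before the offspring are sampled. Under that restriction, a two-parent genetic algorithm finds the optimum in time polynomial in $n$, $\sigma$ and $\Delta$. Without it, and with $\sigma^2=n$, the cGA still reaches expected fitness $n-O(1+\Delta^2\log n)$ in $O(n\log^2 n)$ evaluations. The lower bounds use ideas from differential privacy.

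## 1 Introduction

Evolutionary algorithms are often applied when the quality of a solution can only be measured inexactly, and recombination is often credited with their robustness. We ask whether noise can make recombination indispensable on a problem that is otherwise easy without it.

**Sexual and asexual algorithms.** The standard formalization of asexual search is the class of unary unbiased algorithms of Lehre and Witt [19]. Such an algorithm may use any population, any selection rule and any mutation rates. It sees only fitness values and treats positions and bit values symmetrically. Exponential advantages of crossover are known on functions designed for the purpose [17]. On OneMax the gap is small, since mutation needs only $\Theta(n\log n)$ evaluations [19].

**Noisy search.** Friedrich, Kötzing, Krejca and Sutton [14] say that an algorithm *scales gracefully* if its runtime is polynomial in the problem size and the noise level. For OneMax with independent Gaussian noise, they proved that the cGA scales gracefully and that the $(\mu+1)$ EA does not.

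Other asexual algorithms do scale gracefully in that model. Resampling suffices [1], and so does a non-elitist population with a low mutation rate [3, 18]. The advantage of recombination is therefore at most polynomial. Sastry and Goldberg [24] predicted such an advantage with approximate models. For $\sigma^2=n$, paired crossover takes $O(n\log^2n)$ evaluations [21] and voting takes $O(n\log n)$ [23]. Qian et al. [22] give noise under which a fixed sample size fails, but mutation with populations or adaptive sampling succeeds there. We know of no earlier noise model in which OneMax, with a fixed optimum, is easy with recombination and superpolynomially hard for all unary unbiased algorithms.

**Our results on graceful scaling.** We add to each evaluation an *offset* of absolute value at most $\Delta$. It is chosen by an environment that knows the run so far, the parents of the new individual and the number of bits that mutation flips. The environment is *blind* if it fixes offsets before the offspring are sampled. Given this knowledge, blind noise is independent of the string being evaluated. The case $\Delta=0$ is the model of [14].

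Our main result (Theorem 6) gives, for every budget $N\ge n$, a blind environment in which every unary unbiased algorithm with high probability sees only fitness values

$$\frac n2\pm O\Big(\frac{n\log^5N}{\Delta}+\sqrt{n\log^5N}\Big).$$

Thus a polylogarithmic error keeps asexual search from reaching even $0.51n$ in polynomial time. This environment adapts to the family tree built by the algorithm. For $\Delta\ge n^2$, a memoryless blind environment forces $e^{\Omega(n)}$ evaluations (Theorem 5).

Recombination tolerates far larger offsets. In every environment, blind or not, the cGA and a two-parent GA reach expected fitness $n-O(1+\Delta^2\log n)$ in $O((n+\sigma^2)\log^2n)$ evaluations (Theorem 11). This requires $\sigma^2\ge n$, which an algorithm can arrange by adding noise of its own. For $\log^2n\le\Delta\le\sqrt n$, the loss is optimal up to logarithmic factors among all black-box algorithms with polynomial budgets (Proposition 12). In blind environments, a two-parent GA finds the exact optimum in time polynomial in $n$, $\sigma$ and $\Delta$ (Theorem 14). So under blind noise, two parents suffice for graceful scaling, and no unary unbiased algorithm achieves it.

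The proof of Theorem 6 makes the effect of each mutation differentially private. It borrows the binary tree mechanism for continual counting [2, 12] and the principle that privacy limits adaptive selection [11]. Sealfon [25] releases private path sums on a fixed tree. Our tree grows adaptively, and we handle this with a variant of heavy-path decomposition [26]. There is also a second leak: the variance and higher moments of the offspring's fitness reveal the fitness of the parent. We remove it with decoy noise built by Gaussian quadrature, an argument related to moment matching for sums of indicators [4].

**Biological motivation.** Relatives share surroundings as well as genes, so the success of a family is unreliable evidence about its genes. Geneticists address such confounding by using the random transmission of alleles as an experiment [5, 27]. Our results have the same explanation. A mutation is randomized once, and all later evidence about it comes from one family, which can share an offset. Crossover randomizes the same gene again in many different families.

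## 2 Preliminaries

The true fitness of $x\in\{0,1\}^n$ is its number of ones, $\|x\|$. We assume $n\ge2$. An algorithm works in rounds. In each round it places one or more *orders*, each naming a variation operator and parents from earlier rounds. The offspring are then sampled and evaluated.

**Definition 1.** An evaluation of $x$ reports $\|x\|+B+Z$. The *offset* $B\in[-\Delta,\Delta]$ is chosen by a randomized rule, called a *$\Delta$-environment*, that sees all earlier rounds, the current orders and the current offspring. Afterwards $Z\sim\mathcal N(0,\sigma^2)$ is drawn independently. The environment is *blind* if it chooses all offsets of a round before the offspring of that round are sampled.

The next definition adapts the one in [14].

**Definition 2.** An algorithm *scales gracefully with blind noise* if there is a polynomial $q$ with the following property. For all $n,\sigma,\Delta$ and every blind $\Delta$-environment, some parameter setting generates $1^n$ within $q(n,\sigma,\Delta)$ evaluations with probability at least $1/2$.

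A *$k$-mutant* of a string is obtained by flipping a uniformly random set of exactly $k$ bits. Hoeffding's bound for sampling without replacement [16] gives the following.

**Proposition 3.** Let $F'$ be the fitness of a $k$-mutant of a string with $F$ ones, and let $\kappa=\min\{k,n-k\}$. Then, for all real $t$,

$$\mathrm E F'=\frac n2+\Big(1-\frac{2k}n\Big)\Big(F-\frac n2\Big),\qquad \mathrm E\,e^{t(F'-\mathrm EF')}\le e^{t^2\kappa/2}.$$

Call $\psi\colon\mathbb R\to(0,\infty)$ *$\theta$-smooth* if $\ln\psi$ is $\theta$-Lipschitz. The Laplace density $e^{-|y|/\beta}/(2\beta)$ of scale $\beta$ is $(1/\beta)$-smooth. Translations, reflections and positive mixtures preserve $\theta$-smoothness. Under products, the constants add.

**Lemma 4.** Suppose $\mathrm E\xi=0$ and $\mathrm Ee^{t\xi}\le e^{t^2\kappa/2}$ for all $t$. If $\psi$ is $\theta$-smooth, then

$$\frac{\mathrm E[e^{\pm\theta\xi}\psi(\xi)]}{\mathrm E[\psi(\xi)]}\le e^{2\theta^2\kappa}.$$

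*Proof.* The function $\psi(a)e^{-\theta a}$ is non-increasing and $e^{\theta a}$ is non-decreasing. Their covariance under the law of $\xi$ reweighted by $e^{\theta\xi}$ is therefore non-positive. This says that

$$\frac{\mathrm E[e^{\theta\xi}\psi(\xi)]}{\mathrm E[\psi(\xi)]}\le\frac{\mathrm Ee^{2\theta\xi}}{\mathrm Ee^{\theta\xi}}.$$

The last denominator is at least $1$ by Jensen's inequality. For the other sign, use $-\xi$. ∎

### 2.1 Algorithms

A *mutation-only algorithm* has two kinds of orders. It may request a uniformly random string, called a *root*. It may also place the order $(v,k)$, which requests a $k$-mutant of the earlier individual $v$. Re-evaluation is the case $k=0$. Orders may depend arbitrarily on all earlier reports and on random coins, but the algorithm does not see the strings.

Every unary unbiased operator first draws $k$ and then creates a $k$-mutant [8], so this class contains all unary unbiased algorithms. We regard the draw of $k$ as part of the order. In particular, a blind environment knows $k$.

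The *cGA* [15] has an even parameter $K$ and frequencies $p_1,\dots,p_n$, initially $1/2$. In each round it samples two independent strings whose bits are independent with means $p_i$. If $w$ is the string with the larger report and $\ell$ is the other one, it adds $(w_i-\ell_i)/K$ to each $p_i$.

Since the cGA only models a sexual population, we also analyze an algorithm with actual parents. Its selection between siblings follows the paired-crossover EA [21].

> **The sibling GA.** Start with $K$ independent uniformly random strings and repeat:
> 1. Choose a uniformly random ordered pair $(u,v)$ of distinct members.
> 2. Create $x$ and $y$ by two independent crossovers of $(u,v)$, and evaluate both.
> 3. Replace both $u$ and $v$ by the child $w$ with the larger report.

*Uniform crossover* takes each bit from a random parent. *Half-uniform crossover* [13] copies $u$ and flips a uniformly random set of $\lfloor d/2\rfloor$ of the $d$ positions where $u$ and $v$ differ. Both are binary unbiased operators in the sense of [9, 19]. With half-uniform crossover, a blind environment knows the distance from the child to each parent in advance, just as it does for mutation.

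Any algorithm can increase $\sigma$ by adding independent Gaussian noise to its reports.

## 3 Results

We first bound the progress of all mutation-only algorithms. We then analyze recombination, in arbitrary environments and in blind ones.

### 3.1 Mutation-Only Algorithms

Write $F_c$ for the true fitness of individual $c$. The environments below ignore the Gaussian noise, which the algorithm could therefore simulate, so we assume $\sigma=0$. We also fix the algorithm's coins. We process the orders of a round one at a time. No offset will use the outcome of another order of the same round.

We begin with large offsets, where the construction is short.

**Theorem 5.** Let $\Delta\ge n^2$. There is a blind $\Delta$-environment, in which the law of an offset depends only on $k$ and the parent's true fitness, with the following property. For every $\sigma\ge0$, $N\ge3$ and mutation-only algorithm, with probability at least $1-5/N$ the first $N$ individuals satisfy

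$$|F_c-n/2|\le4\sqrt{n\ln N}.$$

*Proof.* We may assume $\ln N<n/64$. Roots get offset $0$. For an order $(v,k)$, draw independent variables $U_0,\dots,U_n$, where $U_j$ is the fitness of a $k$-mutant of a string with $j$ ones. Draw a Laplace variable $\Lambda$ of scale $\sqrt n$, and use the offset

$$B=\sum_{j\ne F_v}(U_j-n/2)+\Lambda,$$

truncated to $[-\Delta,\Delta]$. The sum has absolute value at most $n^2/2$. Hence some truncation occurs with probability at most $Ne^{-n^{3/2}/2}\le1/N$, and it suffices to analyze the process without truncation.

The child $c$ supplies the missing term of the sum. So the density $g_k$ of its report does not depend on $F_v$. Let $\psi_{F_v,k}$ be the density of $B$, which is $n^{-1/2}$-smooth. In the joint density of all fitness values and reports, $c$ contributes the factor

$$\Pr(F_c\mid F_v,k)\,\psi_{F_v,k}(y_c-F_c)=g_k(y_c)\,\widetilde P_c(F_c\mid F_v),$$

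where $y_c$ is its report and $\widetilde P_c$ is a transition kernel. The reports determine the orders. Therefore, given all reports, fitness along each line of descent is a Markov chain with the kernels $\widetilde P_c$.

Condition on all reports, and write $\widetilde{\mathrm E}$ for the conditional expectation. Put $X_c=F_c-n/2$ and $\theta=\sqrt{(\ln N)/n}\ge n^{-1/2}$. Let $a$ be the largest $|X_r|$ over roots $r$. With $\rho=1-2k/n$, Proposition 3 and Lemma 4 give

$$\widetilde{\mathrm E}[e^{\pm\theta X_c}\mid F_v]\le\exp\big(\pm\theta\rho X_v+(1-|\rho|)\theta^2n\big).$$

By Jensen's inequality and induction, $\widetilde{\mathrm E}e^{\pm\theta X_c}\le e^{\theta a+\theta^2n}$ for every $c$. Thus $|X_c|>a+3\sqrt{n\ln N}$ has probability at most $2N^{-2}$. By Hoeffding's inequality, $a>\sqrt{n\ln N}$ has probability at most $2/N$. A union bound finishes the proof. ∎

This environment erases the parent's fitness from the report. With small offsets that is impossible, since every report must stay close to the truth.

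**Theorem 6.** There is a constant $C$ with the following property. For all $N\ge n$ and $\Delta>0$ there is a blind $\Delta$-environment such that, for every $\sigma\ge0$ and mutation-only algorithm, with probability at least $1-C/N$ the first $N$ individuals satisfy

$$|F_c-n/2|\le C\Big(\frac{n\log^5N}{\Delta}+\sqrt{n\log^5N}\Big).$$

Put $L=\lfloor\log_2N\rfloor+1$. We need two lemmas. The first lets the environment sum increments along lines of descent while measuring each increment only a few times.

**Lemma 7.** Suppose a rooted forest grows to at most $N$ nodes by addition of roots and leaves. There is a rule that, using only the current forest, partitions any path from a root to a node into at most $2L^2$ sets, called *blocks*. Over the whole process, each node lies in at most $L^2$ distinct blocks.

*Proof.* The *rank* of a node is $\lfloor\log_2s\rfloor\in\{0,\dots,L-1\}$, where $s$ is the current size of its subtree. Ranks are monotone along the path, so it splits into at most $L$ runs of equal rank. The depths in a run form an interval. Split it into maximal dyadic intervals $[a2^i,(a+1)2^i)$. There are at most two for each $i\in\{0,\dots,L-1\}$. The corresponding node sets are the blocks. A block of size $2^i$ taken from a run of rank $j$ has *type* $(i,j)$.

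Call a child $c$ of $v$ a *$j$-child* if at some time both have rank $j$. A node $v$ has at most one $j$-child. Indeed, if it had two, then at the later of the two times both would have subtrees of size at least $2^j$, and $v$ would have rank above $j$.

Consider a block of type $(i,j)$ containing a given node. Its interval of depths is determined. Its members above the node are ancestors, and its members below are successive $j$-children. So there is at most one such block of each of the $L^2$ types. ∎

The second lemma provides decoy noise under which mutations of parents with different fitness look alike.

**Lemma 8.** Let $0\le k\le n$ and $m\ge1$ be integers, and let $J\subseteq\{0,\dots,n\}$ be an interval. There is a family of random variables $(H_j,V_j)_{j\in J}$ with these properties.

- **(a)** $H_j$ is distributed as the number of ones flipped in a $k$-mutation of a string with $j$ ones, and it is independent of $V_j$.
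- **(b)** $\mathrm E(H_j+V_j)$ does not depend on $j$, and $\Pr(|V_j-\mathrm EV_j|\ge t)\le2e^{-t^2/(m|J|)}$ for $t>0$.
- **(c)** With probability at least $1-|J|2^{-m}$, the sum $H_j+V_j$ is the same for all $j$, and $H_j$ is non-decreasing in $j$.

*Proof.* We first treat two consecutive values $j$ and $j+1$. Let $H$ and $H^+$ have the two hypergeometric laws, with generating functions $P$ and $P^+$. Write $b_p(z)=1+p(z-1)$.

A hypergeometric variable is distributed as a sum of independent Bernoulli variables [29]. So $P=\prod_{i=1}^kb_{p_i}$ for some $p_i\in[0,1]$. Given $H$, a specified zero of the parent is flipped with probability $(k-H)/(n-j)$. Turning that zero into a one shows that

$$P^+=P+\frac{z-1}{n-j}\sum_{i=1}^k(1-p_i)\frac P{b_{p_i}}=P\cdot\Big(1+\int\Big(\frac z{b_p}-1\Big)\,d\lambda(p)\Big),$$

where $\lambda$ puts mass $1/(n-j)$ on $p_i$ for each $i$ with $p_i<1$. The number of these indices is the largest possible value of $k-H$, which is at most $n-j$. Hence $\lambda$ has total mass at most $1$.

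*Construction of the decoys.* Suppose that $\lambda$ has more than $m$ support points. Let $\omega$ be the monic polynomial of degree $m$ minimizing $\int\omega^2d\lambda$. By Gaussian quadrature [28, Chapter III], its zeros $q_1,\dots,q_m$ lie in $[0,1]$ and support a positive measure $\tilde\lambda$ that agrees with $\lambda$ on polynomials of degree below $2m$. The monic Chebyshev polynomial for $[0,1]$ has supremum norm $2\cdot4^{-m}$. By minimality and Cauchy–Schwarz,

$$\int|\omega|\,d\lambda\le2\cdot4^{-m}.$$

If $\lambda$ has at most $m$ support points, let the $q_l$ be these points and put $\tilde\lambda=\lambda$.

Let $A$ be a sum of independent Bernoulli variables with means $q_l$. Define $A^+$ in the same way, except that an independent choice forces summand $l$ to be $1$ with probability $\tilde\lambda(\{q_l\})$. With the remaining probability, no summand is forced. The generating functions of $A$ and $A^+$ are

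$$Q=\prod_lb_{q_l},\qquad Q^+=Q\cdot\Big(1+\int\Big(\frac z{b_p}-1\Big)\,d\tilde\lambda(p)\Big).$$

We compare the independent sums $H+A^+$ and $H^++A$. They have equal means, since $\int(1-p)\,d\lambda=\int(1-p)\,d\tilde\lambda$. If $\tilde\lambda=\lambda$, they have equal laws.

Otherwise, expanding $\prod_l(b_{q_l}-b_p)=(1-z)^m\omega(p)$ in powers of $b_p$ shows that

$$\frac{Q-(1-z)^m\omega(p)}{b_p}$$

is a polynomial in $p$ of degree below $m$. Its integrals under $\lambda$ and $\tilde\lambda$ agree, and $\omega$ vanishes on the support of $\tilde\lambda$. Therefore

$$PQ^+-P^+Q=zP\int\frac Q{b_p}\,d(\tilde\lambda-\lambda)=-z(1-z)^m\int\omega(p)\frac P{b_p}\,d\lambda.$$

For $p$ in the support of $\lambda$, the polynomial $P/b_p$ is a probability generating function. So the absolute values of the coefficients on the right sum to at most $2^m\cdot2\cdot4^{-m}$. The two sums thus have total variation distance at most $2^{-m}$.

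*Monotonicity.* For mass functions $f,g$, write $f\preceq g$ if $f(b)g(a)\le f(a)g(b)$ for all $a<b$. This is the likelihood ratio order. It implies stochastic order and is preserved by mixing in either argument.

We have $H\preceq H^+$, because the ratio of their mass functions at $a$ is proportional to $(n-j-k+a)/(j+1-a)$ and the endpoints of the support do not decrease.

We also have $A\preceq A^+$. To see this, let $A_{-l}$ omit summand $l$. Its law is log-concave, so $A_{-l}\preceq A_{-l}+1$. Since $A$ is a mixture of these two variables, $A\preceq A_{-l}+1$. Finally, $A^+$ is a mixture of $A$ and the variables $A_{-l}+1$.

Given that the respective sum equals $y$, the laws of $H$ and $H^+$ are proportional to

$$\Pr(H=a)\Pr(A^+=y-a)\qquad\text{and}\qquad\Pr(H^+=a)\Pr(A=y-a).$$

Multiplying the inequalities for $H\preceq H^+$ and $A\preceq A^+$ shows that the first law precedes the second. We can therefore couple the pairs so that $H+A^+=H^++A$ and $H\le H^+$, with probability at least $1-2^{-m}$.

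*The whole interval.* Let $A_i,A_i^+$ be the decoys for the values $i,i+1\in J$. Give $V_j$ the law of the independent sum $\sum_{i<j}A_i+\sum_{i\ge j}A_i^+$. Passing from $V_j$ to $V_{j+1}$ replaces $A_j^+$ by $A_j$. Couple $(H_j,V_j)$ with $(H_{j+1},V_{j+1})$ as above, keeping the other summands equal, and join these couplings into a Markov chain in $j$. This gives (a), (c) and the equality of means.

Each $V_j$ is distributed as a function of at most $(m+1)|J|\le2m|J|$ independent variables, each affecting it by at most $1$. The bounded differences inequality [20] gives the tail bound. ∎

*Proof of Theorem 6.* We may assume that $N$ is large.

Flipping $k>n/2$ bits amounts to flipping $n-k$ bits and complementing. Complement every individual whose line of descent has an odd number of such steps, apply the construction below to the resulting strings, and negate the offsets of the complemented individuals. This preserves $|F_c-n/2|$, and the algorithm can translate between the two sequences of reports. So assume $k\le n/2$ throughout.

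Put

$$\theta=\max\Big\{\frac{72L^5}\Delta,\sqrt{\frac{L^5}n}\Big\},\qquad\beta=\frac{2L^2}\theta,\qquad W=\frac{12L^5}\theta,\qquad m=3L.$$

Then $6W\le\Delta$ and $W\le12\theta n$. We show $|F_c-n/2|=O(\theta n)$. This is trivial for $\theta>1$, so let $\theta\le1$. All Laplace variables below are independent and have scale $\beta$.

**The environment.** For each individual $c$ it stores a surrogate increment $\xi_c$, a surrogate fitness $S_c$ and a nominal report $Y_c$. Let $G_c$ be an element of $\{0,\dots,n\}$ nearest to $Y_c$, with ties broken downwards. A root gets offset $0$, and has $\xi_c=0$ and $S_c=Y_c=F_c$.

For an order $(v,k)$ creating $c$, write $F=F_v$ and $G=G_v$. Let $J$ consist of the elements of $\{0,\dots,n\}$ within distance $7W$ of $G$, and use the family of Lemma 8.

1. Partition the path from the root to $v$ by Lemma 7. For each block not used before, store a *block measurement*: the sum of its $\xi$-values plus a Laplace variable. Let $\widehat S$ be the fitness of the root plus the stored measurements of the blocks of this path.

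2. Draw $V_F$ and a Laplace variable $\Lambda_c$. Use the following offset, truncated to $[-\Delta,\Delta]$:
$$\widehat S-F-2(V_F-\mathrm EV_G)+\Lambda_c.\tag{1}$$

3. After the mutation, let $H_F$ be the number of ones it flipped, so that $F_c=F+k-2H_F$. By (a), the pair $(H_F,V_F)$ has the law required in Lemma 8. Draw the rest of the family conditionally on this pair, and set
$$\xi_c=k-2H_G,\qquad S_c=S_v+\xi_c,$$
$$M_c=\xi_c-2(V_G-\mathrm EV_G)+\Lambda_c,\qquad Y_c=\widehat S+M_c.$$

If $F\notin J$, use offset $0$ and draw the family independently of the mutation, keeping the definitions of $\xi_c,S_c,M_c,Y_c$. The environment is blind, since the offset is fixed before the mutation.

In both cases, given the entire past, $\xi_c$ and $V_G$ are independent and their laws depend only on $(G,k)$. The conditional mean of $\xi_c$ is

$$\mu_c=-\frac{2k}n\Big(G-\frac n2\Big).$$

We analyze the *ideal run*, in which the algorithm receives $Y_c$ instead of the actual report.

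**The two runs agree.** Let $\mathcal E$ be the event that the following hold in the ideal run.

- All Laplace variables have absolute value at most $3L\beta$.
- In every family, the event in Lemma 8(c) holds, and $|V_j-\mathrm EV_j|\le W/4$ for all $j$.
- Every root has $|F_c-n/2|\le2\sqrt{nL}$, and every other individual has $|\xi_c-\mu_c|\le2\sqrt{nL}$.

There are at most $N(L^2+1)$ Laplace variables. Also $|J|\le\min\{N+1,15W\}$ and $W\ge12L^5$. Hence

$$\Pr(\overline{\mathcal E})\le N(L^2+1)e^{-3L}+N(N+1)\big(2^{-3L}+2e^{-L^4/60}\big)+2Ne^{-4L}=O(1/N).$$

Assume $\mathcal E$. Step 1 gives $|\widehat S-S_v|\le2L^2\cdot3L\beta=W$, so $|Y_c-S_c|\le2W$ for all $c$.

We show by induction that $R_c=S_c-F_c$ satisfies $|R_c|\le4W$. This holds for roots. If it holds for $v$, then $|G-F|\le6W+1/2\le7W$, so $F\in J$ and

$$R_c=R_v-2(H_G-H_F).$$

If $G=F$, then $R_c=R_v$. Suppose $G>F$. Monotonicity gives $R_c\le R_v\le4W$. Moreover, $\mathrm EV_F-\mathrm EV_G=(G-F)k/n$, so

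$$2(H_G-H_F)=2(V_F-V_G)\le(G-F)+W.$$

Since $G>F$, we have $G-F\le Y_v-F+1/2\le R_v+2W+1/2$. Therefore $R_c\ge-3W-1/2\ge-4W$. The case $G<F$ is symmetric.

As $H_F+V_F=H_G+V_G$, the expression (1) equals $Y_c-F_c$. Its absolute value is at most $6W\le\Delta$. So there is no truncation, and the actual report is $Y_c$. On $\mathcal E$, the real and ideal runs with the same randomness coincide.

**Selection has little effect.** Let $\mathcal T$ be the transcript of the ideal run consisting of the fitness values of the roots, the block measurements and the values $M_c$. We do not condition on $\mathcal E$ in this step.

Each order, each value $G_v$ and each block to be measured is determined by earlier entries of $\mathcal T$. By the chain rule, the conditional law of the increments given $\mathcal T$ is therefore proportional to

$$\prod_cP_c(\xi_c)\ \prod_c\psi_c(M_c-\xi_c)\ \prod_I\psi\Big(M_I-\sum_{c\in I}\xi_c\Big).$$

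Here the first two products run over non-roots, and $I$ runs over measured blocks with measurements $M_I$. The function $\psi$ is the Laplace density, $\psi_c$ is a mixture of its translates, and $P_c$ is the law of $k-2H_G$. The blocks and the functions $P_c,\psi_c$ depend only on $\mathcal T$.

By Lemma 7, each $\xi_c$ occurs in at most $L^2+1$ factors other than $P_c$, and each is $(1/\beta)$-smooth. Their product is $\theta$-smooth in $\xi_c$. This remains true after fixing some other increments and summing over the rest. We can thus apply Proposition 3 and Lemma 4 to one increment at a time. For every set $D$ of non-roots determined by $\mathcal T$, this gives

$$\mathrm E\Big[\exp\Big(\pm\theta\sum_{c\in D}(\xi_c-\mu_c)\Big)\Bigm|\mathcal T\Big]\le\exp\Big(2\theta^2\sum_{c\in D}k_c\Big),\tag{2}$$

where $k_c$ is the number of bits flipped to create $c$.

**No line of descent climbs.** Call $v$ *high* if $G_v>n/2+\theta n$. Starting at an individual $c$, move to the parent as long as there is a parent and it is high. Let $u$ be the final node. Let $D$ be the path from $u$ to $c$ with $u$ removed.

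The set $D$ is determined by $\mathcal T$, and each $c'\in D$ has $\mu_{c'}\le-2\theta k_{c'}$. By (2),

$$\mathrm E\big[e^{\theta(S_c-S_u)}\mid\mathcal T\big]\le1.$$

So with probability at least $1-Ne^{-2L}$, we have $S_c-S_u\le2L/\theta$ for all $c$. Assume this and $\mathcal E$.

If $u$ is a root, then $S_u\le n/2+2\sqrt{nL}$. Otherwise its parent $v$ is not high, and

$$G_v+\mu_u=\frac n2+\Big(1-\frac{2k_u}n\Big)\Big(G_v-\frac n2\Big)\le\frac n2+\theta n.$$

Since $|S_v-G_v|\le11W$, it follows that $S_u\le n/2+\theta n+11W+2\sqrt{nL}$. In both cases,

$$F_c\le S_c+4W\le\frac n2+\theta n+15W+2\sqrt{nL}+\frac{2L}\theta=\frac n2+O(\theta n).$$

The lower bound on $F_c$ follows in the same way from the other sign in (2). ∎

**Corollary 9.** No mutation-only algorithm scales gracefully with blind noise. Moreover, let $\Delta=\omega(\log^5n)$. Each of the following holds, in a suitable blind $\Delta$-environment, for every mutation-only algorithm with probability $1-o(1)$.

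1. The first $n^{\omega(1)}$ individuals have fitness $n/2+o(n)$.
2. For fixed $\varepsilon>0$, reaching fitness $(1/2+\varepsilon)n$ takes $\exp(\Omega(\min\{\Delta,n\}^{1/5}))$ evaluations.

*Proof.* The first sentence follows from Theorem 5. For item 1, use Theorem 6 with a superpolynomial $N$ such that $\log^5N=o(\min\{\Delta,n\})$. For item 2, let $\log^5N$ be a sufficiently small constant multiple of $\min\{\Delta,n\}$. ∎

### 3.2 Compact GA and Uniform Crossover

In this section the environment need not be blind. Let $\sigma>0$, and put $\tau=\sqrt{n+\sigma^2}$ and $\gamma=1/(9\tau)$.

In a comparison of $x$ and $y$, let $s=1$ if $x$ wins and $s=-1$ otherwise. Given the strings and their offsets, $s$ has mean $h(\|x\|-\|y\|+B_x-B_y)$, where

$$h(t)=2\Pr(\mathcal N(0,2\sigma^2)<t)-1,\qquad h'(t)=\frac{e^{-t^2/(4\sigma^2)}}{\sigma\sqrt\pi}.$$

The next lemma shows that a bounded offset cannot mislead many positions at once.

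**Lemma 10.** Let $x,y$ be independent strings with independent bits of means $a_1,\dots,a_n$. In any $\Delta$-environment there are numbers $r_i\ge0$ such that

$$\mathrm E[(x_i-y_i)s]\ge\gamma a_i(1-a_i)-r_i,\qquad\sum_ir_i\le\frac{\Delta^2}{\gamma\sigma^2}.$$

*Proof.* Put $D_i=x_i-y_i$ and $\nu_i=\mathrm ED_i^2=2a_i(1-a_i)$. The formula for $h'$ gives

$$\mathrm E[s\mid x,y]=h\Big(\sum_jD_j\Big)+e(x,y),\qquad e(x,y)^2\le2\Delta^2/\sigma^2.$$

Let $U,U'$ be independent copies of $\sum_{j\ne i}x_j+\mathcal N(0,\sigma^2)$. Conditioning on $D_i$ gives

$$\mathrm E\Big[D_i\,h\Big(\sum_jD_j\Big)\Big]=\nu_i\Pr(|U-U'|<1).$$

By Chebyshev's inequality, $U$ lies with probability at least $3/4$ in a union of at most $5\tau$ disjoint unit intervals. By Cauchy–Schwarz, $U$ and $U'$ lie in the same one with probability at least $(3/4)^2/(5\tau)\ge\gamma$.

The $D_i$ are orthogonal. By Bessel's inequality, $\mathrm E[D_ie]=\sqrt{\nu_i}\,\hat e_i$ with $\sum_i\hat e_i^2\le2\Delta^2/\sigma^2$. Since $\sqrt{\nu_i}|\hat e_i|\le\gamma\nu_i/2+\hat e_i^2/(2\gamma)$, we can take $r_i=\hat e_i^2/(2\gamma)$. ∎

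For the sibling GA, $p_i$ denotes the fraction of members with a one at position $i$. In both algorithms, $\sum_ip_i$ is the expected fitness of a random string from the current distribution or population.

**Theorem 11.** Consider the cGA, or the sibling GA with uniform crossover, in any $\Delta$-environment with $\sigma>0$. Let $K\ge2160\,\tau\ln n$ be even. After $T=\lceil216K\tau\ln n\rceil$ rounds,

$$\mathrm E\Big[n-\sum_ip_i\Big]\le\frac3{n^2}+O\Big(\Delta^2\Big(1+\frac n{\sigma^2}\Big)\log n\Big).$$

For the smallest such $K$, this takes $O((n+\sigma^2)\log^2n)$ evaluations.

*Proof.* Fix $i$. Write $p_t$ for its frequency after $t$ rounds, $q_t=1-p_t$, and $\delta_t=K(p_{t+1}-p_t)\in\{-1,0,1\}$. Conditionally on the past,

$$\mathrm E\delta_t\ge\frac\gamma2p_tq_t-r_{i,t},\qquad\mathrm E\delta_t^2\le4p_tq_t,\tag{3}$$

where the $r_{i,t}\ge0$ are determined by the past and $\sum_ir_{i,t}\le\Delta^2/(\gamma\sigma^2)$.

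For the cGA this follows directly from Lemma 10. For the sibling GA,

$$\delta_t=2w_i-u_i-v_i=(x_i+y_i-u_i-v_i)+(x_i-y_i)s,\tag{4}$$

and the first term has mean zero. Apply Lemma 10 with $a=(u+v)/2$ and average over the parents. They differ at $i$ with probability between $2p_tq_t$ and $4p_tq_t$, which gives (3).

Let $\rho_t=\sum_{t'<t}r_{i,t'}/K$ and $\alpha=\gamma/8$. By (3), conditionally on the past,

$$\mathrm Ee^{-\alpha\delta_t}\le1-\alpha\mathrm E\delta_t+\alpha^2\mathrm E\delta_t^2\le e^{\alpha r_{i,t}}.$$

So $\exp(-\alpha K(p_t+\rho_t))$ is a supermartingale. By the maximal inequality, $p_t+\rho_t$ ever falls below $p_0-0.1$ with probability at most $e^{-\alpha K/10}\le n^{-3}$. Also $\Pr(p_0<0.45)\le n^{-3}$.

Let $\mathcal A_t$ be the event that $p_0,\dots,p_t\ge1/4$. Then

$$\Pr(\overline{\mathcal A_T})\le2n^{-3}+\Pr(\rho_T>0.1)\le2n^{-3}+10\,\mathrm E\rho_T.$$

By (3) again,

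$$\mathrm E[q_{t+1}\mathbf 1_{\mathcal A_{t+1}}]\le\Big(1-\frac\gamma{8K}\Big)\mathrm E[q_t\mathbf 1_{\mathcal A_t}]+\frac{\mathrm Er_{i,t}}K.$$

Since $T\gamma/(8K)\ge3\ln n$, these bounds give $\mathrm Eq_T\le3n^{-3}+11\,\mathrm E\rho_T$. Summed over all positions, the values $\rho_T$ total at most $T\Delta^2/(K\gamma\sigma^2)=O(\Delta^2\tau^2\sigma^{-2}\log n)$. ∎

For example, take $\sigma^2=n$ and $\Delta=n^{0.4}$. The cGA reaches expected fitness $n-o(n)$ in $O(n\log^2n)$ evaluations in every environment. In the environment of Corollary 9, every mutation-only algorithm needs $\exp(\Omega(n^{0.08}))$ evaluations to reach $0.51n$.

A loss of order $\Delta^2$ is familiar from the reconstruction bounds of Dinur and Nissim [6]. An argument in their spirit shows that it is unavoidable up to logarithms. Here we use the unrestricted black-box model [7, 10]: the algorithm may query any string, and the fitness $f_z(x)$ counts agreements with an unknown, uniformly random $z$.

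**Proposition 12.** Let $N\ge2$ and $k=\lfloor\min\{n/2,\Delta^2/(4\ln N)\}\rfloor$. There is a $\Delta$-environment in which, for every black-box algorithm, the first $N$ queries have fitness at most $n-k+\Delta$ with probability at least $1-2/N$.

*Proof.* The environment draws a $k$-mutant $z'$ of $z$. It shifts the value of each query $x$ to

$$\frac n2+\Big(1-\frac{2k}n\Big)\Big(f_{z'}(x)-\frac n2\Big)\le n-k,$$

provided that this needs an offset of at most $\Delta$.

Consider the run in which the shift is always made. Its queries depend on $z$ only through $z'$, and the set of flipped positions is uniform given $z'$. By Proposition 3, the displayed value differs from $f_z(x)$ by more than $\Delta$ with probability at most $2N^{-2}$ per query. Take a union bound. ∎

### 3.3 Graceful Scaling with Two Parents

We now show that blind offsets of any size allow exact optimization. We assume $\sigma\ge n+\Delta$, which the algorithm can arrange by adding noise. All arguments of $h$ then lie in $[-2\sigma,2\sigma]$. On this interval $h'\ge1/(5\sigma)$. Also, whatever the two children are, each wins with probability at least $1/13$.

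**Lemma 13.** Let $x,y$ be independent half-uniform crossovers of $(u,v)$, evaluated in a blind environment with $\sigma\ge n+\Delta$. Then $\mathrm E[(x_i-y_i)s]\ge0$ for every $i$. If the parents show the patterns $10$ and $01$ at positions $(i,j)$ for some $j$, then $\mathrm E[(x_i-y_i)s]\ge1/(6\sigma n)$.

*Proof.* We may assume that $u_i\ne v_i$ and that the parents differ in $d\ge2$ positions, since otherwise $x_i=y_i$.

The crossover splits these $d$ positions into two parts, according to the parent that supplies the bit. Take a child conditioned on $x_i=0$, and exchange $i$ with a uniformly random position in the other part. The result is a child conditioned on $x_i=1$. Its fitness has not decreased, since bit $i$ went up and only one other bit changed. Hence $\operatorname{Cov}(x_i,g(\|x\|))\ge0$ for every non-decreasing $g$.

Condition on the offsets. By blindness, $x$ and $y$ remain independent with their original law. With $b=B_x-B_y$, put

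$$g_1(t)=\mathrm E\,h(t-\|y\|+b),\qquad g_2(t)=-\mathrm E\,h(\|x\|-t+b).$$

Both functions remain non-decreasing on $[0,n]$ after subtracting $t/(5\sigma)$. Therefore

$$\mathrm E[(x_i-y_i)s]=\operatorname{Cov}(x_i,g_1(\|x\|))+\operatorname{Cov}(y_i,g_2(\|y\|))\ge\frac2{5\sigma}\operatorname{Cov}(x_i,\|x\|).$$

Let $\ell$ count the positions $j$ with $(u_j,v_j)=(v_i,u_i)$. Each of them has covariance $\operatorname{Var}(x_i)/(d-1)$ with $x_i$. Each of the other $d-1-\ell$ differing positions has the negative of that covariance. So

$$\operatorname{Cov}(x_i,\|x\|)=\frac{2\ell}{d-1}\operatorname{Var}(x_i)\ge\frac{4\ell}{9n},$$

where we used $\operatorname{Var}(x_i)\ge2/9$. Both claims follow. ∎

**Theorem 14.** There is a constant $C$ with the following property. Consider the sibling GA with half-uniform crossover in a blind $\Delta$-environment, with $\sigma\ge n+\Delta$ and $K=\lceil C\sigma n^5\ln n\rceil$. With probability at least $1-1/n$, it generates $1^n$ within $O(\sigma^2n^8\log n)$ evaluations. With the amount of added noise as a parameter, it therefore scales gracefully with blind noise.

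*Proof.* For $i\ne j$, let $f_{ij}$ be the fraction of members with a zero at $i$ and a one at $j$. Write $q_i=1-p_i$, and put

$$\eta=\frac1{8n},\qquad\varepsilon=\frac\eta{1000},\qquad\zeta=\frac{(\eta/300)^2}{3\sigma n},\qquad T=\lceil2K/\zeta\rceil.$$

The *drift* of a frequency is its conditional expected change in one round. Each of the $n^2$ frequencies $p_i,f_{ij}$ changes by at most $2/K$ per round. By the maximal form of Azuma's inequality, its martingale part exceeds $\varepsilon/2$ in absolute value by time $T$ with probability at most $2\exp(-\varepsilon^2K^2/(128T))$.

Since $\varepsilon^2K^2/T=\Theta(K/(\sigma n^5))$, for large $C$ the following hold together with probability at least $1-1/n$.

- Over every subinterval of $[0,T]$, the change of each frequency is within $\varepsilon$ of the sum of its drifts.
- Initially, all $p_i\ge0.4$ and all $f_{ij}\ge0.2$.

Assume this, and suppose that no member is optimal at time $T$.

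*Two positions stay polymorphic.* The first term in (4) has mean zero, because both orderings of the parents are equally likely. By Lemma 13, each $p_i$ has non-negative drift. Hence $p_i\ge1/4$ throughout, and $q_i(t)\ge q_i(T)-\varepsilon$ for $t\le T$.

At time $T$ we have $\sum_iq_i\ge1$, while each $q_i\le3/4$. So there are distinct $i,j$ with $q_i(T),q_j(T)\ge2\eta$. Thus $q_i,q_j\ge\eta$ throughout.

*Both mixed patterns stay present.* Suppose that $f_{ij}\le\eta/208$ in some round. The parents show $00$ and $11$ at $(i,j)$ with probability at least

$$2(q_i-f_{ij})(p_j-f_{ij})\ge\eta/8.$$

Each child of such parents shows $01$ with probability $\lfloor d/2\rfloor\lceil d/2\rceil/(d(d-1))\ge1/4$. The winner therefore shows $01$ with probability at least $2\cdot\frac14\cdot\frac1{13}=\frac1{26}$.

On average, $2f_{ij}$ members with this pattern are removed per round. So the drift of $f_{ij}$ is at least $2(\eta/208-f_{ij})/K\ge0$. Considering the last time at which $f_{ij}$ exceeded $\eta/208$, we get

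$$f_{ij}\ge\eta/208-2/K-\varepsilon\ge\eta/300$$

throughout. The same holds for $f_{ji}$.

*Contradiction.* In every round, the parents show $01$ and $10$ at $(i,j)$ with probability at least $2(\eta/300)^2$. By Lemma 13, the drift of $p_i$ is at least $\zeta/K$. Hence $p_i(T)\ge2-\varepsilon>1$, which is impossible. ∎

## 4 Conclusions

Under independent Gaussian noise, recombination saves at most a polynomial factor on OneMax. Under noise that may depend on family relations, it separates polynomial from superpolynomial time, against all unary unbiased algorithms. Worst-case offsets of size $\omega(\log^5n)$ keep these algorithms near fitness $n/2$ for superpolynomially long. Recombination, with added noise if $\sigma^2<n$, reaches $n-o(n)$ for all offsets of size $o(\sqrt{n/\log n})$, and it scales gracefully if the offsets are blind.

The dependence on the order is essential for blind noise. If offsets were fixed before the order were known, a hill climber could compare two strings by repeatedly re-evaluating one of them, chosen by a fair coin. The offsets would cancel in expectation, and polynomially many repetitions would suffice.

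We have not determined the exact tolerance of mutation. For $\sigma=0$, consider a hill climber that flips $\lfloor4\Delta\rfloor+1$ bits and accepts only reported gains above $2\Delta$. It never loses fitness, and it accepts whenever it flips only zeros. For fixed $\varepsilon>0$ and $\Delta=O(\log n)$, it thus reaches $(1-\varepsilon)n$ in expected polynomial time. The threshold therefore lies between $\log n$ and $\log^5n$. It also remains open how small the offsets of a memoryless environment can be while defeating mutation, and how far the polynomial in Theorem 14 can be reduced.
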